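# Sharp Limits on Exploration With Potential-Based Intrinsic Motivation

Claude

*Autonomous unpublished manuscript*

## Abstract

Potential-Based Intrinsic Motivation (PBIM) converts an exploration bonus into a shaping reward that satisfies a boundary condition and therefore preserves optimal policies. We determine how much exploration any such reward can produce in tabular REINFORCE. In a corridor of length $N$ with bounded updates, an unconverted count bonus finds the goal in $O(N^3)$ episodes. Among all rewards satisfying the boundary condition, the best probability of finding it within $\exp(\beta N\ln\ln N/\ln N)$ episodes tends to exactly $e^{-1/\beta}$. PBIM itself needs $e^{\Omega(N)}$ episodes, whichever bonus it converts. This barrier disappears when step size times shaping return is allowed to reach order $N\ln N$. At $\beta N\ln N$, the best success probability of PBIM in polynomially many episodes again tends to $e^{-1/\beta}$. A bonus attaining this probability does so in every layered deterministic environment with two actions.

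## 1 Introduction

Intrinsic motivation (IM) helps an agent find sparse rewards, but it can also change which policies are optimal. Forbes et al. [7] give a boundary condition under which a history-dependent shaping reward cannot do so. They also give a conversion, PBIM, that enforces the condition. They observe faster training in some environments, including a long cliff walk, and leave open the limits of this speed-up.

We settle the question for tabular REINFORCE [16]. For this learner, the boundary condition says that shaping adds nothing to the expected update. It does not follow that shaping is useless. The designer still controls the noise, and can use it to move the policy the right way with high probability, at the price of a rare move far in the wrong direction. The problem is to find the value of the best such gamble.

Let $\kappa$ bound the product of the step size and the shaping return. We prove:

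1. **An exact limit for the boundary condition.** For fixed $\kappa$ and $p\in(0,1)$, the best reward satisfying the condition needs
$$\exp\left(\frac{1+o(1)}{\ln(1/p)}\cdot\frac{N\ln\ln N}{\ln N}\right)$$
episodes to cross a corridor of length $N$ with probability $p$. The lower bound holds even if the designer knows the solution (Theorems 1 and 2).

2. **An exponential separation between PBIM and the condition it enforces.** Every reward produced by PBIM needs $e^{\Omega(N)}$ episodes, even for $\kappa=O(N)$ (Theorem 3).

3. **The exact strength at which PBIM becomes efficient.** Success with probability $p$ in polynomially many episodes requires $\kappa\ge(1-o(1))N\ln N/\ln(1/p)$. Asymptotically this strength also suffices, even in an unknown deterministic environment (Theorems 3 and 4).

## 2 Related Work

We draw on two lines of work: shaping that preserves optimality, and the effect of action-independent terms on policy gradient methods.

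### 2.1 Potential-Based Reward Shaping

Ng et al. [15] introduced shaping rewards $F'_t=\gamma\Phi_{t+1}-\Phi_t$ with $\Phi$ a function of the state. Later work allowed time-dependent potentials [5] and episodic tasks [10].

Forbes et al. [7] let $\Phi_t$ depend on arbitrary variables. Suppose the last action of an episode is taken at time $J$. The shaping return from time $t$ is
$$U_t=\sum_{n=t}^{J}\gamma^{n-t}F'_n=\gamma^{J+1-t}\Phi_{J+1}-\Phi_t .$$
Write $\mathcal F$ for everything that precedes the episode. With the conditioning made explicit, the boundary condition in their Theorem 1 is
$$\mathbb E[U_t\mid\mathcal F,s_0,a_0,\dots,s_t,a_t]\ \text{ does not depend on }a_t. \tag{BC}$$

Their Theorem 2 concerns an IM reward $F_t$ that does not depend on later actions. PBIM pays $F'_t=F_t$ for $t<J$ and cancels the discounted total at time $J$. Hence
$$U_t=-\sum_{n<t}\gamma^{n-t}F_n. \tag{1}$$
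PBIM therefore has a stronger, pathwise property:
$$U_t\ \text{ is determined before }a_t\text{ is drawn.} \tag{PW}$$
So do normalized PBIM, Generalized Reward Matching (GRM) with weights chosen online [8], and state potentials that vanish at termination.

Conversely, any returns satisfying (PW) with $U_0=0$ come from PBIM. To see this, substitute $F_n=U_n-\gamma U_{n+1}$ in (1).

Other optimality-preserving forms of IM appear in [14] and [9]. The latter reports that PBIM and GRM perform poorly on a hard exploration task, and argues that returns should be allowed to depend on actions. Our lower bounds give a quantitative reason for that position.

### 2.2 Shaping and Baselines in Policy Gradient

Gupta et al. [11] show that state potentials leave the expected policy gradient unchanged and can raise its variance. Chung et al. [4] show that baselines also matter beyond variance, because their sign makes a learner commit to sampled actions or move away from them. These two works are the closest to ours, and Section 3.5 uses both effects identified in [4]. Recent experiments confirm that shaping rewards with the same objective can train very differently [12]. To our knowledge, no earlier work bounds the best exploration time over all adaptive shaping rewards.

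Vanishing gradients in chains [1] and exponential lower bounds for exact softmax policy gradient [13] concern a fixed reward. They do not cover noise that is designed to help. The corridor we use is the standard combination lock.

Our method of bounding a gambling problem by a supermartingale is classical [6]; see also [2]. The gap between (BC) and (PW) reflects the gap between joint and separate concavity, familiar from bi-martingales [3].

## 3 Main Results

Section 3.1 gives the model and a lemma shared by both lower bounds. Sections 3.2 and 3.3 treat (BC), and Sections 3.4 and 3.5 treat (PW).

### 3.1 Reducing Shaped Learning to a Fair Gamble

Our environments are deterministic. The start state $s_0$ has one action. Every other nonterminal state, called a *decision state*, has actions $\{0,1\}$ and belongs to a single time step $t\in\{1,\dots,N\}$. The extrinsic reward is $1$ on entering a terminal goal and $0$ otherwise. Let $\tau$ be the first episode that reaches the goal.

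The learner keeps a logit $x(s)$, initially $0$, and plays action $1$ with probability $\sigma(x(s))$, where $\sigma(x)=1/(1+e^{-x})$. After each episode it updates
$$x(s_t)\leftarrow x(s_t)+\eta\,(G_t+U_t)\bigl(a_t-\sigma(x(s_t))\bigr),\qquad 1\le t\le J.$$
Here $G_t$ is the extrinsic return, and $\eta>0$ and $\gamma\in(0,1]$ are arbitrary. Since $G_t=0$ before episode $\tau$, the law of $\tau$ is unchanged if we delete $G_t$ and keep the shaping rule as it is up to $\tau$. We do so throughout.

Call $c_t=\eta U_t$ the *gain*. A shaping reward has *strength at most $\kappa$* if $|c_t|\le\kappa$ always. Our lower bounds use only properties of the gains. Step size schedules, factors $\gamma^t$ and learned baselines can therefore be absorbed into them.

The *corridor* has one decision state at each time $i$, called gate $i$. Action $1$ passes the gate, and action $0$ ends the episode. Passing gate $N$ reaches the goal. Define
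$$P_{\rm BC}(N,\kappa,T)=\sup\Pr(\tau\le T),$$
where the supremum is over shaping rewards in the corridor that satisfy (BC) and have strength at most $\kappa$. These rewards may be randomized and may know the environment and the learner's parameters. Define $P_{\rm PW}\le P_{\rm BC}$ likewise. All limits are as $N\to\infty$.

Let $x_i$ be the logit at gate $i$, and put
$$p_i=\sigma(x_i),\qquad u(y)=\ln(1+e^{-y}),\qquad Z_j(x)=\sum_{i\le j}u(x_i).$$
An episode passes gate $j$ with probability $e^{-Z_j(x)}$. The function $u$ is convex, decreasing and $1$-Lipschitz, and
$$u(y)\ge\max\{-y,\ 1-\sigma(y)\}. \tag{2}$$

The increment of $x_i$ is $d_i=c_i(a_i-p_i)$ if gate $i$ is reached, and $0$ otherwise. Under (BC), the conditional mean of $c_i$ is the same for both values of $a_i$. Thus
$$\mathbb E[d_i\mid\mathcal F]=0,\qquad |d_i|\le\kappa. \tag{3}$$

Gates that are rarely passed barely move. Fix $\ell\ge1$, and define the *frontier* $j$ to be the largest index in $\{0,\dots,N\}$ with $Z_j(x)\le\ell$. It is determined before the episode. Let $d^{\rm in}$ be $d$ with all coordinates beyond $j$ set to zero.

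**Lemma 1 (Barrier Functions).** *Let $V:\mathbb R^N\to[0,1]$ be $1$-Lipschitz in the $\ell_1$ norm. Suppose that $\mathbb E[V(x+d^{\rm in})\mid\mathcal F]\le V(x)$ in every episode up to $\tau$, and that $V\ge v>0$ on $\{Z_N\le\ell\}$. Then*
$$\Pr(\tau\le T)\le\frac{V(0)+2\kappa NTe^{-\ell}}{v}+Te^{-\ell}.$$

*Proof.* For $i>j$,
$$\mathbb E[|d_i|\mid\mathcal F]\le\kappa e^{-Z_{i-1}}\cdot2p_i(1-p_i)\le2\kappa e^{-Z_i}\le2\kappa e^{-\ell}.$$
So $\mathbb E[V(x+d)\mid\mathcal F]\le V(x)+\varepsilon$, where $\varepsilon=2\kappa Ne^{-\ell}$.

Let $X_k$ be the logit vector after $\min(k,\tau)$ episodes. Then $V(X_k)+(T-k)\varepsilon$ is a nonnegative supermartingale for $0\le k\le T$. By the maximal inequality, the probability that $Z_N(X_k)\le\ell$ for some $k\le T$ is at most $(V(0)+T\varepsilon)/v$.

Outside that event, $\tau\le T$ requires an episode that starts with $Z_N>\ell$ to reach the goal. This has probability at most $Te^{-\ell}$. ∎

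### 3.2 Bounding Every Reward That Satisfies the Boundary Condition

Under (BC) the increments at different gates can be correlated, so we need a barrier that is jointly concave in the coordinates up to the frontier. For $V(x)=\exp(-\sum_i f(x_i))$ with $f$ convex, this holds when $\sum_{i\le j}f'(x_i)^2/f''(x_i)\le1$. The frontier supplies the inequality $\sum_{i\le j}u(x_i)\le\ell$. This suggests solving $f'^2/f''=u/\ell$, with a small adjustment for the size of the steps.

**Theorem 1 (Limit of the Boundary Condition).**

*(a) Fix $\kappa,\beta>0$. If $\ln T\sim\beta N\ln\ln N/\ln N$, then $\limsup P_{\rm BC}(N,\kappa,T)\le e^{-1/\beta}$.*

*(b) Let $\kappa$ depend on $N$. If $T\ge N$ and $(1+\kappa)\ln T=o(N/\ln N)$, then $P_{\rm BC}(N,\kappa,T)\to0$.*

*Proof.* **A region containing each step.** Let $(\Lambda,r)$ be either $(\ell,\kappa)$ or $((1+\kappa)(\ell+1),\,0)$. We claim that both $x$ and $x+d^{\rm in}$ lie in the convex set
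$$C=\Bigl\{y:\ \sum_{i\le j}u(y_i+r)\le\Lambda,\quad y_i=x_i\text{ for }i>j\Bigr\}.$$
For the first choice, this follows from $d_i\ge-\kappa$ and the monotonicity of $u$. For the second, an episode contains at most one action $0$, so (2) gives
$$\sum_{i\le j}|d_i|\le\kappa\Bigl(1+\sum_{i\le j}(1-p_i)\Bigr)\le\kappa(1+\ell).$$
The claim then follows because $u$ is $1$-Lipschitz.

**The barrier.** Define
$$h(s)=\begin{cases}0,&s<-\Lambda,\\ 1/|s|,&-\Lambda\le s<-1,\\ 4e^s,&s\ge-1.\end{cases}$$
For $s\ge-\Lambda$ we have $h(s)\ge1/u(s)$. This follows from (2), using $1+e^s\le4e^s$ when $s\ge-1$. Put $g_0=2+\sqrt{\ln\Lambda}$ and
$$g(y)=g_0+\int_{-\infty}^{y+r}h(s)\,ds,\qquad f(y)=\frac1\Lambda\int_y^\infty\frac{dt}{g(t)},\qquad V(y)=e^{-\sum_i f(y_i)}.$$
Then $f\ge0$ and $|f'|\le1/(\Lambda g_0)\le1$. So $V$ takes values in $[0,1]$ and is $1$-Lipschitz. Also, $f$ is continuously differentiable, and away from two points
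$$f''(y)=\Lambda\,h(y+r)\,f'(y)^2 .$$

Let $y\in C$. By (2), $y_i+r\ge-\Lambda$ for $i\le j$. For any direction $w$ supported on $i\le j$, the Cauchy–Schwarz inequality gives
$$\Bigl(\sum_{i\le j}f'(y_i)w_i\Bigr)^2\le\Bigl(\sum_{i\le j}u(y_i+r)\Bigr)\sum_{i\le j}\frac{f'(y_i)^2w_i^2}{u(y_i+r)}\le\sum_{i\le j}f''(y_i)w_i^2 .$$
The second derivative of $V$ along $w$ equals $V$ times the difference between the leftmost and rightmost expressions. Hence $V$ is concave on every segment in $C$, and
$$V(x+d^{\rm in})\le V(x)+\nabla V(x)\cdot d^{\rm in}.$$
By (3), the last term has conditional mean zero, as Lemma 1 requires.

**Initial and final values.** Put $K=g_0+\ln\Lambda-4/e>0$ and $B=4e^r$. For $y\ge0$ we have $g(y)=K+Be^y$, so
$$f(y)=\frac{\ln(1+Ke^{-y}/B)}{\Lambda K}.$$
For $y\ge0$ we also have $e^{-y}\le2u(y)$. For $y<0$ we have $f(y)\le f(0)+|y|/(\Lambda g_0)$, together with $1\le2u(y)$ and $|y|\le u(y)$. In both cases
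$$f(y)\le\frac{\ln(1+2Ku(y)/B)}{\Lambda K}+\frac{u(y)}{\Lambda g_0}.$$
If $Z_N(y)\le\ell$, then concavity of the logarithm and $\ell\le\Lambda$ give
$$\sum_i f(y_i)\le\frac{N}{\Lambda K}\ln\Bigl(1+\frac{2K\ell}{BN}\Bigr)+\frac1{g_0}\le\frac2B+\frac1{g_0}\le1.$$
Take $-\ln v$ to be the first of these upper bounds. Then $v\ge1/e$, and Lemma 1 yields
$$\Pr(\tau\le T)\le\exp\left(\frac1{g_0}-\frac N{\Lambda K}\ln\frac{B+K}{B+2K\ell/N}\right)+(1+6\kappa N)Te^{-\ell}. \tag{4}$$

**Limits.** Take $\ell=\ln T+3\ln N$. In both parts $g_0\to\infty$, and the last term of (4) tends to zero.

For (a), use $(\Lambda,r)=(\ell,\kappa)$. Then $B$ is constant, $K\sim\ln N$, and $\Lambda K\sim\beta N\ln\ln N$. The logarithm in (4) is asymptotic to $\ln\ln N$, so the exponent tends to $-1/\beta$.

For (b), use the second choice. Then $B=4$, $K\to\infty$, and $\ell K\le\Lambda K=o(N)$. The exponent tends to $-\infty$. ∎

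In particular, no reward satisfying (BC) with strength $o(N/\ln^2N)$ crosses the corridor in polynomially many episodes with probability bounded away from zero.

### 3.3 Attaining the Bound

The Cauchy–Schwarz step shows how to gamble well. All movable logits should respond to one common coin, in proportion to $f'/f''$. The construction below uses only the depth each episode reaches, so it does not need to know the correct actions in advance.

Fix $\kappa,\beta>0$, let $\ln T\sim\beta N\ln\ln N/\ln N$, and take $N$ large. Set
$$m=\lceil\ln N\rceil,\qquad L=\ln\ln N,\qquad\delta=N^{-2},\qquad D=\frac{\ln T-N/\ln N-6\ln N}{m}.$$
Note that $mD\sim\ln T$. Write the logits as $x_i=L-Dz_i$, so that initially $z_i=L/D\in(0,1)$. Define
$$\lambda_i=\ln\frac1{z_i},\qquad\varphi(z)=\int_0^z\frac{dt}{\ln(1/t)},\qquad\Psi=\sum_{i=1}^N\varphi(z_i).$$

In each episode, the shaping rule does the following.

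1. Let $k\le N$ be the largest index with $\sum_{i\le k}z_i\le m$. If $k=N$, declare a *win* and stop shaping permanently. Otherwise, if $\Psi\ge N$, stop without a win.
2. Let $A=\{i\le k:z_i>1/N\}$. If the episode passes gate $k$, draw a fair sign $\xi$ after the episode and set
$$c_i=-\frac{\xi\,\delta D\,z_i\lambda_i}{1-p_i}\qquad(i\in A).$$
Call this a *move*. All other gains are zero.

The potential $\Phi_t=-c_t/\eta$, with $\Phi_0=\Phi_{J+1}=0$, produces these gains. Given the whole trajectory, every $U_t$ has mean zero, so (BC) holds.

**Theorem 2 (The Limit Is Attained).** *For large $N$ this reward has strength at most $\kappa$, and $\Pr(\tau\le T)\ge e^{-1/\beta}-o(1)$. Consequently $P_{\rm BC}(N,\kappa,T)\to e^{-1/\beta}$.*

*Proof.* **Strength.** A move replaces $z_i$ by $z_i(1+\xi\delta\lambda_i)$ for $i\in A$. This is positive because $\lambda_i\le\ln N$, and it is at most $z_i^{1-\delta}<1$. So all $z_i$ stay in $(0,1)$, which gives $x_i<L$ and $1-p_i\ge1/(1+\ln N)$. Since $z_i\lambda_i\le1$,
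$$|c_i|\le\delta D(1+\ln N)=O(1/N).$$

**One move.** Let $\mu=\sum_{i\in A}z_i$. When $k<N$, the first $k$ coordinates sum to more than $m-1$. Those outside $A$ contribute at most $1$. Hence $m-2\le\mu\le m$.

We have $\varphi'(z)=1/\ln(1/z)$ and $\varphi''(z)=1/(z\ln^2(1/z))$. For $i\in A$, any $\tilde z$ between the old and new values of $z_i$ satisfies
$$\tilde z=z_i\bigl(1+O(\delta\ln N)\bigr),\qquad\ln(1/\tilde z)=\lambda_i\bigl(1+O(\delta)\bigr),$$
with absolute constants. Taylor's theorem, summed over $A$, gives
$$\Delta\Psi=\xi\delta\mu+\tfrac12\delta^2\mu\bigl(1+O(\delta\ln N)\bigr). \tag{5}$$

Put $\theta=1/(m-3)$, so that $1+1/m\le\theta\mu\le2$. Using $\ln\cosh t\ge t^2/2-t^4/12$, we get
$$\ln\mathbb E_\xi\, e^{-\theta\Delta\Psi}\ge\tfrac12\theta\delta^2\mu\Bigl[\theta\mu(1-\delta^2)-1-O(\delta\ln N)\Bigr]\ge0 .$$
Thus $e^{-\theta\Psi}$, indexed by moves, is a submartingale with values in $[0,1]$.

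**Probability of a win.** Since $\varphi'$ is increasing, the initial value $\Psi_0$ satisfies
$$\theta\Psi_0\le\frac{NL}{(m-3)D\ln(D/L)}\longrightarrow\frac1\beta .$$
In particular, $\Psi_0<N$. By (5), each move changes $\Psi$ by at most $1$ and raises it by at least $\delta^2$ in expectation. As $0\le\Psi\le N+1$ throughout, the number $\nu$ of moves satisfies
$$\mathbb E\nu\le(N+1)/\delta^2\le2N^5.$$
Optional stopping now gives $e^{-\theta\Psi_0}\le\Pr(\text{win})+e^{-\theta N}$. Therefore $\Pr(\text{win})\ge e^{-1/\beta}-o(1)$.

**Number of episodes.** Since $u(x_i)\le e^{-L}+Dz_i$, we always have
$$Z_k\le N/\ln N+mD=\ln T-6\ln N.$$
So each episode passes gate $k$ with probability at least $N^6/T$. After a win, passing gate $k$ means reaching the goal. The expected number of episodes needed to make all the moves, and then to reach the goal in case of a win, is at most $(2N^5+1)T/N^6=o(T)$. Markov's inequality gives the stated probability, and Theorem 1(a) gives the matching bound. ∎

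Thus a reward with mean zero on every trajectory can reduce the exploration time from $2^N$ to $e^{o(N)}$.

### 3.4 Bounding PBIM and Its Relatives

Under (PW), the gain at a gate is fixed before its action is drawn. The bets at different gates are then settled one at a time. A barrier only has to be concave in each coordinate separately, which allows a stronger bound.

**Theorem 3 (Limit of PBIM).**

*(a) If $\kappa=O(N)$ and $\ln T=o(N)$, then $P_{\rm PW}(N,\kappa,T)\to0$.*

*(b) Fix $\beta>0$. If $\kappa\sim\beta N\ln N$ and $T\le N^{O(1)}$, then $\limsup P_{\rm PW}(N,\kappa,T)\le e^{-1/\beta}$.*

*Proof.* Put
$$\ell=\ln T+3\ln N,\qquad L=\ln(N/\ell),\qquad M=\kappa+\ell+N\sqrt L.$$
In both parts $L\to\infty$. Define
$$\psi(y)=\min\Bigl\{1,\ \max\Bigl\{0,\frac{y+M}{M+L}\Bigr\}\Bigr\},\qquad V(x)=\prod_{i=1}^N\psi(x_i).$$
This $V$ is $1$-Lipschitz, and $\psi$ is concave on $[-M,\infty)$.

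For $i\le j$, (2) gives $x_i\ge-\ell$, so $x_i+d_i\ge-M$. Condition on everything up to the moment $a_i$ is drawn, or on the whole episode if it ends earlier. By (PW), $d_1,\dots,d_{i-1}$ are then determined and $d_i$ has mean zero. Applying Jensen's inequality for $i=j,j-1,\dots,1$ in turn gives
$$\mathbb E[V(x+d^{\rm in})\mid\mathcal F]\le V(x).$$

Next, since $e^L\ge1$,
$$1-\psi(y)\le\frac{\max\{L-y,0\}}M\le\frac{\ln(1+e^Le^{-y})}M\le\frac{e^Lu(y)}M.$$
On $\{Z_N\le\ell\}$ it follows that $V\ge1-e^L\ell/M=1-N/M=1-o(1)$.

Finally, $V(0)=(1+L/M)^{-N}$, with $L/M\to0$, and $(1+\kappa N)Te^{-\ell}\to0$. Lemma 1 gives
$$\Pr(\tau\le T)\le\exp\bigl(-(1-o(1))NL/M\bigr)+o(1).$$
In (a), $NL/M\sim\sqrt L\to\infty$. In (b), $L\sim\ln N$ and $M\sim\kappa$, so $NL/M\to1/\beta$. ∎

With no shaping, the expected exploration time is $2^N$. So for $\kappa=O(N)$, no choice of IM lets PBIM improve the exponent by more than a constant factor. Theorem 2 shows that other rewards satisfying the boundary condition do.

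### 3.5 Exploring Efficiently With Strong PBIM

A positive gain commits the learner to the action it has just taken. A large negative gain reverses a commitment, provided the learner takes the favored action once more. These two operations are enough to run a depth-first search.

Given $\kappa$, let $w>0$ be the unique solution of $\kappa\,\sigma(-w)=2w$, and put $q=\sigma(-w)=2w/\kappa$. Each call below comes with a *route*, a sequence of actions leading to its state. Each wait begins with a new episode, and all unspecified gains are zero.

**Search**$(s)$:

1. Wait until the learner follows the route to $s$, and apply gain $2w$ there. Let $b$ be the action drawn.
2. Run Probe$(s,b)$.
3. Wait until the learner again follows the route to $s$, and apply gain $-\kappa$ there. If the action drawn is $b$, run Probe$(s,1-b)$.

**Probe**$(s,b)$: Wait until the learner follows the route to $s$ and takes action $b$. If this leads to a decision state $s'$ for which Search has not yet been called, run Search$(s')$ with the extended route.

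Start with Search$(s_1)$. Every gain is determined on arrival at its state, so by (1) this is the PBIM conversion of an IM reward. That reward uses no prior knowledge of the transitions or the goal. Its strength is at most $\kappa$, because $2w=\kappa q\le\kappa$.

**Theorem 4 (PBIM Can Explore Efficiently).** *In any environment of Section 3.1 with $S$ decision states and a reachable goal, this reward achieves*
$$\Pr(\tau\le T)\ge(1-q/2)^N-\frac{4S}{T(1-q)^N}.$$
*If $\kappa\sim\beta N\ln N$ and $T/S\to\infty$, the right side tends to $e^{-1/\beta}$. In particular, for every fixed $\rho>1$,*
$$P_{\rm PW}\bigl(N,\ \beta N\ln N,\ \lceil N^\rho\rceil\bigr)\to e^{-1/\beta}.$$

*Proof.* The logit at $s$ changes only in steps 1 and 3 of Search$(s)$.

In step 1, $b$ is uniform. Its log-odds move from $0$ to $w$, so it then has probability $1-q$. In step 3, if $b$ is drawn, its log-odds change by $-\kappa q=-2w$. The action $1-b$ then has probability $1-q$.

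By induction, every action on the current route has probability at least $1-q$, as does any action being probed. Each wait therefore has mean at most $(1-q)^{-N}$. There are at most $4S$ waits. By Markov's inequality, the search lasts more than $T$ episodes with probability at most $4S/(T(1-q)^N)$.

We may sample in advance, independently for each state, the action drawn in step 1 and whether step 3 draws that action again. Call an action at $s$ *blocked* if it is not the action of step 1 and step 3 fails to repeat the action of step 1. A given action is blocked with probability $q/2$, independently across states.

Fix a path to the goal. With probability at least $(1-q/2)^N$, none of its actions is blocked. In that case, induction along the path shows that each of its decision states is searched and each of its actions is probed. Probing the last action reaches the goal. This proves the inequality.

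Since $\kappa=2w(1+e^w)$, the choice $\kappa\sim\beta N\ln N$ gives $w\sim\ln N$ and $Nq\to2/\beta$. This yields the limit. The last claim follows from $S=N$ in the corridor and Theorem 3(b). ∎

## 4 Demonstration With a Count-Based Bonus

The MiniGrid experiments in [7] use a bonus $\alpha/n(s)$, with visits counted within the episode. No state repeats in the corridor. If falling off earns nothing, this bonus therefore pays $\alpha$ for each gate passed. Choosing $\eta\alpha=\kappa/N$ gives it strength at most $\kappa$.

**Proposition 5 (The Unconverted Bonus).** *With this bonus and no conversion, $\mathbb E\tau\le2eN\lceil2N^2/\kappa\rceil$.*

*Proof.* The gain is $0$ at a failed gate and at least $\kappa/N$ at a passed gate. So logits never decrease, and $p_i\ge1/2$. Each pass of gate $i$ raises $e^{x_i}$ by at least
$$e^{x_i}(1-p_i)\,\kappa/N=p_i\kappa/N\ge\kappa/(2N).$$
After $\lceil2N^2/\kappa\rceil$ passes, $p_i\ge N/(N+1)$. Once this holds at all earlier gates, an episode passes gate $i$ with probability at least $1/(2e)$. Summing the expected waiting times over the gates gives the bound. ∎

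### 4.1 Discussion

For fixed strength $\kappa$, the results compare as follows.

| Shaping reward | Median episodes to reach the goal |
|---|---|
| None | $\Theta(2^N)$ |
| Best PBIM or GRM conversion of any IM | $e^{\Theta(N)}$ |
| Best reward satisfying the boundary condition | $2^{(1+o(1))N\ln\ln N/((\ln2)^2\ln N)}$ |
| Unconverted count bonus | $O(N^3)$ |

The unconverted bonus is harmless in this environment, since passing every gate is optimal with or without it. The lower bounds therefore measure the cost of making the shaping return independent of the action. They do not apply to action-dependent methods such as [9].

Our theorems concern tabular learning from Monte Carlo returns. The experiments in [7] use PPO and Q-learning. Their bootstrapped updates need not satisfy (3), so the speed-ups reported there do not conflict with our bounds. Our two constructions also use the learner's step size and initialization. Their purpose is to show that the bounds cannot be improved.

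## 5 Conclusion

We have found the exact limits of potential-based intrinsic motivation for tabular REINFORCE in a corridor. With bounded updates, the boundary condition permits exploration in $\exp(\Theta(N\ln\ln N/\ln N))$ episodes and no fewer, while PBIM needs $e^{\Theta(N)}$. PBIM becomes efficient at strength $\Theta(N\ln N)$. At both thresholds, the optimal success probability has the limit $e^{-1/\beta}$.

The reward in Theorem 2 is assigned after the episode ends. It remains open whether its rate can be reached by a reward that satisfies the boundary condition and never depends on later actions.
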